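# Weight rules for symmetric duality in multiobjective fractional variational problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraints of a symmetric dual pair with $k\ge2$ ratios of integrals are built from a linear combination of the Euler expressions of the numerators and denominators. We allow the coefficients to be arbitrary functions of the current values of these $2k$ integrals. We then find all choices that give weak duality for every problem with positive invex data, under the usual sign condition on the kernels. Up to scale, the two problems must use the same weights, and these can depend only on the ratios. For $k\ge3$ each weight is a function of its own ratio, with elasticity between $-1$ and $0$. For $k=2$ there are also non-separable rules. The classification is stable: positive weights that always give weak duality up to a factor $K$ lie within Hilbert projective distance $13\log K$ of an exact rule, for every $k$. We also show that the unparametrized pair of Ahmad (2006) can violate weak duality, and we find the sharp bound on the violation.

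*Keywords:* Multiobjective programming; Symmetric duality; Fractional variational programming; Invexity; Hilbert's projective metric

## 1. Introduction

Symmetric duality concerns pairs of programs in which each member arises from the other by one and the same construction. It goes back to Dorn [10] for quadratic programs and to Dantzig et al. [7] for convex–concave functions. Mond and Hanson [17] carried it over to variational problems, and Smart and Mond [19] replaced convexity there by invexity.

Chandra et al. [5] treated a single ratio, and Gulati et al. [11] gave a continuous version. Weir [20] considered several ratios, and Yang et al. [21] added non-differentiable terms. Multiobjective fractional variational pairs were studied by Chen [6] and Kim et al. [13] under invexity, and by Ahmad [1] under pseudoinvexity. Later work covers cone constraints [2] and second and higher order models [12,14]. To our knowledge, the multiobjective weak duality proofs in this line all rest on the parametric expression $\sum_i\lambda^i(F^i-q^iG^i)$ of Dinkelbach type [9], with one constant vector $\lambda$ shared by the two problems. Here $q^i$ is the current value of the ratio $F^i/G^i$.

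Two pairs appear in [1]. The parametric pair (FP′), (FD′) gives the $i$th term the weight $\lambda^i$. The original pair (FP), (FD) gives it the weight $\lambda^iG^i$, which changes from point to point. The theorems of [1] are formulated for the first pair and are asserted to hold for the second as well. With one ratio the factor $G^i$ cancels from the constraints, but with several it does not. This raises a question that we have not seen asked: *in what ways may the coefficients depend on the current numerators and denominators without destroying weak duality?*

We answer it for $k\ge2$ ratios. The integrands are positive, weak duality is required for all invex data, and the points compared satisfy the sign conditions $\eta+u\ge0$, $\xi+y\ge0$ of [1].

- Theorem 1 gives the exact relation between a primal value and a dual value when the two weight vectors are unrelated.
- Theorem 2 shows that positive weights giving approximate weak duality are close to weights giving exact weak duality, with constants independent of $k$.
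- Theorem 3 is the classification. It assumes no continuity, sign or parametric form of the coefficients, and no relation between the primal and dual coefficients. For $k\ge3$ the valid weights are, up to scale, $1/\varphi_i(q^i)$, where $\varphi_i(r)$ and $r/\varphi_i(r)$ are nondecreasing. Thus the known pair belongs to an infinite-dimensional family, and no other rule works.
- Theorem 4 shows that weak duality can fail for (FP), (FD), and gives the sharp size of the failure. The weak duality theorem of [1] for (FP′), (FD′) is not affected.

Several tools are borrowed. The first step in the proof of Theorem 1 is the standard argument of [1,20]. Our test problems are two-by-two ratio games, of the kind going back to von Neumann [18]. The proof of Theorem 2 uses McShane's extension formula [16]. It also uses a quantitative form of an idea from utility theory, that pairwise independence forces additivity once there are three variables [8,15].

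## 2. Notations and preliminaries

Fix $I=[a,b]$ and integers $n,m\ge1$, $k\ge2$. Superscripts index components. For vectors, $\le$ and $<$ are componentwise, and $q\prec p$ means $q\le p$ and $q\ne p$. Products, quotients, maxima and logarithms of vectors are also componentwise, while $\mu\cdot\nu$ is the scalar product. We write $e=(1,\dots,1)$, and $e_i$ for the $i$th unit vector.

Put $Q=(0,\infty)^k$ and $\Omega=Q\times Q$. For $z=(F,G)\in\Omega$ let $q(z)=F/G$. Hilbert's projective distance on $Q$ (see [4]) is
$$d(\mu,\nu)=\max_{i,j}\log\frac{\nu^i\mu^j}{\mu^i\nu^j}.$$
It satisfies the triangle inequality. It vanishes exactly when $\nu$ is a positive multiple of $\mu$, which we write as $\nu\propto\mu$.

Let $X$ be the space of $C^2$ functions $x:I\to R^n$ such that $x$ and $\dot x$ vanish at $a$ and $b$. Let $Y$ be the corresponding space for $R^m$. The *data* are positive $C^2$ integrands $f^i(t,x,\dot x,y,\dot y)$ and $g^i(t,x,\dot x,y,\dot y)$, $i=1,\dots,k$. Their integrals over $I$ are $F^i(x,y)$ and $G^i(x,y)$, and
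$$Z(x,y)=(F(x,y),G(x,y))\in\Omega .$$
The Euler expressions of a functional $H=\int_a^b h\,dt$ are
$$E_xH=h_x-\frac{d}{dt}h_{\dot x},\qquad E_yH=h_y-\frac{d}{dt}h_{\dot y}.$$
At each point of $X\times Y$ they are continuous functions of $t$.

A *kernel* $\eta$ assigns to $x,u\in X$ a $C^1$ function $\eta(x,u):I\to R^n$ that vanishes wherever $x(t)=u(t)$. Kernels $\xi(v,y)$ on $Y$ are defined in the same way.

**Definition 1.** The functional $H$ is *invex in $x$* with respect to $\eta$ if, for all $x,u\in X$ and $v\in Y$,
$$H(x,v)-H(u,v)\ge\int_a^b\eta(x,u)\cdot E_xH(u,v)\,dt .$$
It is *invex in $y$* with respect to $\xi$ if, for all $x\in X$ and $y,v\in Y$,
$$H(x,v)-H(x,y)\ge\int_a^b\xi(v,y)\cdot E_yH(x,y)\,dt .$$
In each case it is *pseudoinvex* if the left side is non-negative whenever the right side is.

Integration by parts turns the integrals above into those used in [1].

**Definition 2.** The data, together with kernels $\eta,\xi$, are *invex* if all $F^i$ and $-G^i$ are invex in $x$ with respect to $\eta$, and all $-F^i$ and $G^i$ are invex in $y$ with respect to $\xi$. A primal point $(x,y)$ and a dual point $(u,v)$ are *compatible* if
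$$\eta(x,u)+u\ge0,\qquad \xi(v,y)+y\ge0\qquad\text{on }I.$$

Compatibility is the condition placed on the two points compared in [1, Theorem 1]. For the convex kernels $x-u$ and $v-y$ it reads $x\ge0$, $v\ge0$.

**Definition 3.** A function $\varphi:(0,\infty)\to(0,\infty)$ is *moderate* if both $\varphi(r)$ and $r/\varphi(r)$ are nondecreasing. A map $w:Q\to Q$ is *admissible* if the following holds.

(a) For $k\ge3$: there are moderate functions $\varphi_1,\dots,\varphi_k$ such that
$$w(q)\propto\big(1/\varphi_1(q^1),\dots,1/\varphi_k(q^k)\big)\qquad\text{for all }q\in Q .$$

(b) For $k=2$: $w^2/w^1$ is moderate in $q^1$ for each fixed $q^2$, and $w^1/w^2$ is moderate in $q^2$ for each fixed $q^1$.

Moderate functions are called quasiconcave in interpolation theory [3], a word that has another meaning in optimization. The maps $w^i(q)=\lambda^i(q^i)^{-\theta_i}$ with $\lambda\in Q$ and $0\le\theta_i\le1$ are admissible for every $k$. For $k=2$ the map $w(q)=(q^2,\,q^1+q^2)$ is admissible but does not have the form in (a).

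**Lemma 1.** *Let $w$ be admissible and $q\le p$. Then there is $c>0$ such that*
$$w(p)\le c\,w(q)\le (p/q)\,w(p).\tag{1}$$
*In particular, $d(w(q),w(p))\le\max_i\log(p^i/q^i)$.*

**Proof.** Rescaling $w(q)$ or $w(p)$ only changes $c$. For $k\ge3$ we may therefore take $w^i=1/\varphi_i$, and then $c=1$ works.

Let $k=2$. If $p$ and $q$ differ only in the first component, take $c=w^2(p)/w^2(q)$. The second component of (1) is then an equality, and the first follows because $w^2/w^1$ is moderate in $q^1$. A change in the second component is treated in the same way. In general, change the components one after the other and multiply the two constants.

The last assertion follows from $e\le c\,w(q)/w(p)\le p/q$. $\square$

The next lemma supplies the test problems.

**Lemma 2.** *Let $z,z',z^*\in\Omega$. There are smooth invex data, compatible points $(x,y)$ and $(u,v)$ with $y=0$ and $u=0$, and a smooth function $\omega\ge0$ with $\int_a^b\omega\,dt=1$, such that $Z(x,y)=z$, $Z(u,v)=z'$ and, for every $c\in R^{2k}$,*
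$$E_y(c\cdot Z)(x,y)=\big(c\cdot(z^*-z)\big)\,\omega e_1,\qquad E_x(c\cdot Z)(u,v)=\big(c\cdot(z^*-z')\big)\,\omega e_1.\tag{2}$$
*Moreover, every linear combination $c\cdot Z$ is invex in $x$ and in $y$ with respect to the same kernels.*

**Proof.** Define
$$\Gamma(r_1,r_2)=(1-r_2)z+r_2(1-r_1)z'+r_1r_2z^* .$$
On $[0,1]^2$ this is a convex combination of points of $\Omega$. Hence, for every sufficiently small $\varepsilon>0$, all components of $\Gamma$ exceed $\varepsilon$ on $[-\varepsilon,1+\varepsilon]^2$.

Choose a smooth $\sigma:R\to(-\varepsilon,1+\varepsilon)$ with $\sigma'>0$ and $\sigma(r)=r$ on $[0,1]$. Choose a smooth $\omega\ge0$ with integral $1$ and compact support in $(a,b)$. Put
$$(f,g)=\omega(t)\big[\Gamma(\sigma(x^1),\sigma(y^1))-\varepsilon e\big]+\frac{\varepsilon}{b-a}\,e .$$
These integrands are smooth and positive everywhere, and
$$Z(x,y)=\int_a^b\omega\,\Gamma(\sigma(x^1),\sigma(y^1))\,dt.\tag{3}$$
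Define
$$\eta^1(x,u)=\frac{\sigma(x^1)-\sigma(u^1)}{\sigma'(u^1)},\qquad \eta^j(x,u)=x^j-u^j\quad(j>1),$$
and define $\xi(v,y)$ by the same formulas. Since $\Gamma$ is affine in each argument, both inequalities of Definition 1 hold with equality for every $H=c\cdot Z$.

Take a smooth $\chi:I\to[0,1]$ that vanishes near $a$ and $b$ and equals $1$ on the support of $\omega$. Let $(x,y)=(\chi e_1,0)$ and $(u,v)=(0,\chi e_1)$. Then $\eta(x,u)+u=x\ge0$ and $\xi(v,y)+y=v\ge0$. The remaining assertions follow from
$$\Gamma(1,0)=z,\quad\Gamma(0,1)=z',\quad\Gamma_{r_2}(1,0)=z^*-z,\quad\Gamma_{r_1}(0,1)=z^*-z'.\qquad\square$$

## 3. Symmetric duality

A *rule* is any map $\ell:\Omega\to R^{2k}$. Two rules $\ell,\ell'$ determine the following problems.

**Primal $(\mathrm P_\ell)$**
$$\begin{aligned}
&\text{Minimize}&& q=F(x,y)/G(x,y)\\
&\text{subject to}&& (x,y)\in X\times Y,\quad c=\ell(Z(x,y)),\\
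&&& E_y(c\cdot Z)(x,y)\le0,\quad y\cdot E_y(c\cdot Z)(x,y)\ge0,\quad t\in I .
\end{aligned}$$

**Dual $(\mathrm D_{\ell'})$**
$$\begin{aligned}
&\text{Maximize}&& p=F(u,v)/G(u,v)\\
&\text{subject to}&& (u,v)\in X\times Y,\quad c'=\ell'(Z(u,v)),\\
&&& E_x(c'\cdot Z)(u,v)\ge0,\quad u\cdot E_x(c'\cdot Z)(u,v)\le0,\quad t\in I .
\end{aligned}$$

The vectors $c$ and $c'$ are held constant when the Euler expressions are formed.

A *weight rule* is a map $w:\Omega\to Q$, identified with the rule
$$\ell(z)=\big(w(z),\,-q(z)w(z)\big).$$
In this case we write $(\mathrm P_w)$ and $(\mathrm D_w)$, and the primal constraints involve $\sum_iw^i(E_yF^i-q^iE_yG^i)$. Note that $\ell(z)\cdot z=0$ for a weight rule. A map $w:Q\to Q$ is regarded as the weight rule $z\mapsto w(q(z))$.

**Remark 1.** For a given $\lambda\in Q$, the pair (FP′), (FD′) of [1] has the weight rule $w(F,G)=\lambda$. The pair (FP), (FD) is built from $\sum_i\lambda^i(G^iE_yF^i-F^iE_yG^i)$ and its analogue in $x$, so it has the weight rule $w(F,G)=\lambda G$. Differentiating $\sum_i\lambda^iF^i/G^i$ would give a third rule, $w(F,G)=\lambda/G$.

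**Definition 4.** The rules $\ell,\ell'$ *guarantee weak duality* if $q\prec p$ never occurs for invex data and compatible feasible points of $(\mathrm P_\ell)$ and $(\mathrm D_{\ell'})$. They guarantee it *up to the factor $K\ge1$* if $Kq<p$ never occurs for such data and points.

By (2), the two points of Lemma 2 are feasible for $(\mathrm P_\ell)$ and $(\mathrm D_{\ell'})$, respectively, exactly when
$$\ell(z)\cdot(z^*-z)\le0,\qquad \ell'(z')\cdot(z^*-z')\ge0.\tag{4}$$

**Theorem 1** (Weak duality with unrelated weights). *Let $w,w'$ be weight rules and $z,z'\in\Omega$. Put $q=q(z)$, $p=q(z')$, $\mu=w(z)$ and $\nu=w'(z')$. Let $(x,y)$ and $(u,v)$ be compatible feasible points of $(\mathrm P_w)$ and $(\mathrm D_{w'})$ with $Z(x,y)=z$ and $Z(u,v)=z'$. Assume that*

(i) *$\sum_i\nu^i(F^i-p^iG^i)$ is pseudoinvex in $x$ with respect to $\eta$, and*

(ii) *$-\sum_i\mu^i(F^i-q^iG^i)$ is pseudoinvex in $y$ with respect to $\xi$.*

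*Then*
$$\max_i\frac{\nu^i}{\mu^i}>\min_j\frac{\nu^jp^j}{\mu^jq^j},\qquad\text{or else}\qquad p=q\ \text{ and }\ \nu\propto\mu.\tag{5}$$
*Conversely, if $z,z'$ are such that (5) holds, then there are invex data and compatible feasible points with $Z(x,y)=z$ and $Z(u,v)=z'$.*

Hypotheses (i) and (ii) hold for all invex data, because $\mu,\nu,p,q$ are positive.

**Proof.** Let $H=\sum_i\nu^i(F^i-p^iG^i)$. Compatibility and the dual constraints give
$$\eta(x,u)\cdot E_xH(u,v)\ge-u\cdot E_xH(u,v)\ge0\qquad\text{on }I.$$
By (i), $H(x,v)\ge H(u,v)=0$. Now let $\tilde H=-\sum_i\mu^i(F^i-q^iG^i)$. Compatibility and the primal constraints give
$$\xi(v,y)\cdot E_y\tilde H(x,y)\ge-y\cdot E_y\tilde H(x,y)\ge0\qquad\text{on }I.$$
By (ii), $\tilde H(x,v)\ge\tilde H(x,y)=0$. Writing $(F^*,G^*)=Z(x,v)\in\Omega$, we have obtained
$$\mu\cdot F^*\le(\mu q)\cdot G^*,\qquad \nu\cdot F^*\ge(\nu p)\cdot G^*.\tag{6}$$
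Therefore
$$\frac{\nu\cdot F^*}{\mu\cdot F^*}\ \ge\ \frac{(\nu p)\cdot G^*}{(\mu q)\cdot G^*}.\tag{7}$$

The left side of (7) is a convex combination, with positive coefficients, of the numbers $A^i=\nu^i/\mu^i$. The right side is such a combination of the numbers $B^j=A^jp^j/q^j$. Hence $\max A^i\ge\min B^j$. Equality forces all the $A^i$ and $B^j$ to coincide, which means $\nu\propto\mu$ and $p=q$. This proves (5).

Conversely, assume (5). As $F^*$ and $G^*$ range over $Q$, the two sides of (7) range independently over all the convex combinations just described. So (7) holds for some $F^*,G^*\in Q$. Multiply $F^*$ by a positive number so that $\mu\cdot F^*=(\mu q)\cdot G^*$. Then (6) holds. With $z^*=(F^*,G^*)$, the inequalities (6) are exactly (4), and Lemma 2 completes the proof. $\square$

In either case of (5) there are $i,j$ with $A^i\ge A^jp^j/q^j$. Consequently, under the hypotheses of Theorem 1,
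$$\min_j\,p^j/q^j\le\exp d(\mu,\nu).\tag{8}$$

We prove the stability theorem next, since its case $K=1$ is the main step of the classification.

**Theorem 2** (Stability). *Let the weight rules $w,w'$ guarantee weak duality up to the factor $K$. Put $C=1$ if $k=2$ and $C=11$ if $k\ge3$. Then there is an admissible $w_0$ such that, for all $z\in\Omega$,*
$$d\big(w(z),w_0(q(z))\big)\le C\log K,\qquad d\big(w'(z),w_0(q(z))\big)\le(C+2)\log K .$$

**Proof.** Put $\delta=\log K$, $s(z)=\log q(z)$, and
$$U_{ij}(z)=\log\frac{w^i(z)}{w^j(z)},\qquad V_{ij}(z)=\log\frac{w'^{\,i}(z)}{w'^{\,j}(z)} .$$

*Step 1: an inequality for the primal rule alone.* Suppose $s(z')-s(z)>\delta e$. By the hypothesis and the converse part of Theorem 1, condition (5) fails for $z,z'$. Thus $A^i\le B^j$ for all $i,j$, that is,
$$V_{ij}(z')-U_{ij}(z)\le s^j(z')-s^j(z)\qquad\text{for all }i,j.\tag{9}$$

Now let $z,\tilde z\in\Omega$ be arbitrary, with $s=s(z)$ and $\tilde s=s(\tilde z)$. Given $\varepsilon>0$, choose $z'$ with $s(z')=\max(s,\tilde s)+(\delta+\varepsilon)e$. Two applications of (9) give
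$$\begin{aligned}
U_{ij}(\tilde z)-U_{ij}(z)&=[V_{ij}(z')-U_{ij}(z)]+[V_{ji}(z')-U_{ji}(\tilde z)]\\
&\le[s^j(z')-s^j]+[s^i(z')-\tilde s^i].
\end{aligned}$$
Let $\varepsilon\to0$ and write $r_+=\max(r,0)$. We get
$$U_{ij}(\tilde z)-U_{ij}(z)\le(s^i-\tilde s^i)_++(\tilde s^j-s^j)_++2\delta.\tag{10}$$

*Step 2: reduction to two variables.* For $i<j$ and real $\alpha,\beta$, define
$$R_{ij}(\alpha,\beta)=\delta+\inf_{z\in\Omega}\big[U_{ij}(z)+(s^i(z)-\alpha)_++(\beta-s^j(z))_+\big],$$
and put $R_{ji}(\beta,\alpha)=-R_{ij}(\alpha,\beta)$.

Take any $\tilde z$ with $\tilde s^i=\alpha$ and $\tilde s^j=\beta$. The choice $z=\tilde z$ shows that the infimum is at most $U_{ij}(\tilde z)$. By (10) it is at least $U_{ij}(\tilde z)-2\delta$. So $R_{ij}$ is finite, and
$$\big|U_{ij}(z)-R_{ij}(s^i(z),s^j(z))\big|\le\delta\qquad(i\ne j,\ z\in\Omega).\tag{11}$$

Each function under the infimum is nonincreasing and $1$-Lipschitz in $\alpha$, and nondecreasing and $1$-Lipschitz in $\beta$. These properties pass to the infimum. It follows that, for all $i\ne j$, $R_{ij}$ is nonincreasing and $1$-Lipschitz in its first argument. Equivalently,
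$$r\mapsto\exp\big(-R_{ij}(\log r,\beta)\big)\ \text{ is moderate for each }\beta.\tag{12}$$

If $k=2$, set $w_0(q)=(\exp R_{12}(\log q^1,\log q^2),\,1)$. This map is admissible by (12), and (11) is the required bound for $w$.

*Step 3: separation for $k\ge3$.* We have $U_{ij}-U_{il}+U_{jl}=0$. For distinct $i,j,l$ the coordinates $s^i,s^j,s^l$ can be prescribed freely, so (11) gives
$$|R_{ij}(\alpha,\beta)-R_{il}(\alpha,\gamma)+R_{jl}(\beta,\gamma)|\le3\delta\qquad\text{for all }\alpha,\beta,\gamma.\tag{13}$$
Define
$$\psi_i(\alpha)=R_{i3}(\alpha,0)\quad(i\ne3),\qquad \psi_3(\alpha)=R_{31}(\alpha,0)+\psi_1(0).$$
By (12), the map $w_0^i(q)=\exp\psi_i(\log q^i)$ is admissible.

For distinct $i,j\ne3$, inequality (13) with $l=3$ and $\gamma=0$ reads
$$|R_{ij}(\alpha,\beta)-\psi_i(\alpha)+\psi_j(\beta)|\le3\delta.\tag{14}$$
For $i\notin\{1,3\}$ we have
$$\begin{aligned}
R_{i3}(\alpha,\beta)-\psi_i(\alpha)+\psi_3(\beta)={}&[R_{i3}(\alpha,\beta)-R_{i1}(\alpha,0)+R_{31}(\beta,0)]\\
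&+[R_{i1}(\alpha,0)-\psi_i(\alpha)+\psi_1(0)].
\end{aligned}$$
By (13) and (14), this has absolute value at most $6\delta$.

Put $T_{ij}(z)=U_{ij}(z)-\psi_i(s^i(z))+\psi_j(s^j(z))$. Using (11), we obtain $|T_{ij}|\le4\delta$ for $i,j\ne3$, and $|T_{i3}|\le7\delta$ for $i\notin\{1,3\}$. Finally, $|T_{13}|=|T_{12}+T_{23}|\le11\delta$. Since $T_{ji}=-T_{ij}$,
$$d\big(w(z),w_0(q(z))\big)=\max_{i,j}T_{ij}(z)\le11\delta .$$

*Step 4: the dual rule.* Given $z'$ and $\varepsilon>0$, choose $z$ with $s(z)=s(z')-(\delta+\varepsilon)e$. By (9), $d(w'(z'),w(z))\le\delta+\varepsilon$. By Lemma 1, $d(w_0(q(z)),w_0(q(z')))\le\delta+\varepsilon$. Combining these with the bound for $w$ and letting $\varepsilon\to0$ gives the bound for $w'$. $\square$

**Remark 2.** The order $\log K$ cannot be improved, and $C=1$ is best possible for $k=2$. To see this, take $w'=e$ and $w(F,G)=(\kappa,1,\dots,1)$, where $\kappa$ is the point of $[1/K,K]$ nearest to $G^1$. By (8), these rules guarantee weak duality up to the factor $K$. For each fixed $q$, the rule $w$ takes two values at distance $2\log K$, so one of them is at distance at least $\log K$ from $w_0(q)$.

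**Theorem 3** (Classification). *Two arbitrary rules $\ell,\ell':\Omega\to R^{2k}$ guarantee weak duality if and only if there is an admissible $w_0$ such that, for every $z\in\Omega$, both $\ell(z)$ and $\ell'(z)$ are positive multiples of*
$$\big(w_0(q),\,-q\,w_0(q)\big),\qquad q=q(z).$$
*For such rules, $q\prec p$ is impossible at compatible feasible points even when invexity is weakened to hypotheses (i) and (ii) of Theorem 1.*

**Proof.** Suppose the rules have the stated form. Consider compatible feasible points satisfying (i) and (ii), and suppose $q\prec p$. Their weights satisfy $\mu\propto w_0(q)$ and $\nu\propto w_0(p)$. By Lemma 1 there is $c>0$ with $\nu\le c\mu\le(p/q)\nu$. Hence
$$\max_i\frac{\nu^i}{\mu^i}\le c\le\min_j\frac{\nu^jp^j}{\mu^jq^j}.$$
Since $p\ne q$, this contradicts (5).

Conversely, suppose $\ell,\ell'$ guarantee weak duality. If $q(z)\prec q(z')$, then no $z^*\in\Omega$ satisfies both inequalities (4). The choices $z^*=z'$ and $z^*=z$ therefore give
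$$\ell(z)\cdot(z'-z)>0,\qquad \ell'(z')\cdot(z'-z)>0.\tag{15}$$

Fix $z=(qG,G)$ and write $\ell(z)=(\mu,\tau)$ with $\mu,\tau\in R^k$. For $z'=(pG',G')$, the first inequality in (15) becomes
$$(\mu p+\tau)\cdot G'>(\mu q+\tau)\cdot G\qquad\text{whenever } q\prec p,\ G'\in Q.$$
Letting $p\to q$ gives $(\mu q+\tau)\cdot(G'-G)\ge0$ for all $G'\in Q$. Since $Q$ is open and contains $G$, this forces $\tau=-\mu q$. Taking $p=q+e_i$ now shows that $\mu^i>0$. Thus $\ell$ is a weight rule.

Next fix $z'=(pG',G')$ and write $\ell'(z')=(\nu,\tau')$. The second inequality in (15) becomes
$$(\nu p+\tau')\cdot G'>(\nu q+\tau')\cdot G\qquad\text{whenever } q,G\in Q,\ q\prec p.$$
Letting $q\to p$ gives $\tau'=-\nu p$ as before, and $q=p-\tfrac12p^ie_i$ gives $\nu^i>0$. Thus $\ell'$ is also a weight rule.

The two rules guarantee weak duality up to the factor $1$, so Theorem 2 with $K=1$ completes the proof. $\square$

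Of the three rules in Remark 1, only the first is independent of the denominators. The other two therefore fail. For (FP), (FD) the failure can be measured exactly. Let
$$\Delta(G)=\sup\big\{d(G(x,y),G(u,v)) : (x,y),(u,v)\in X\times Y\big\}.$$
This number is zero exactly when the denominators are constant multiples of one functional.

**Theorem 4** (The unparametrized pair). *Fix $\lambda\in Q$ and use it in both (FP) and (FD).*

(a) *For invex data, compatible feasible points satisfy $\min_ip^i/q^i\le\exp\Delta(G)$. If $\Delta(G)=0$, then $q\prec p$ is impossible.*

(b) *Let $\Delta>0$ and $1<K<\exp\Delta$. There are smooth invex data with $\Delta(G)\le\Delta$ and compatible feasible points with $p=Kq$. These data and points satisfy hypotheses (i) and (ii) of [1, Theorem 1].*

**Proof.** (a) The weights are $\mu=\lambda G(x,y)$ and $\nu=\lambda G(u,v)$. Hence $d(\mu,\nu)\le\Delta(G)$, and (8) applies. If $\Delta(G)=0$, then $\nu\propto\mu$, and (5) says that $p=q$ or $p^j<q^j$ for some $j$.

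(b) Choose $L$ with $K<L<\exp\Delta$. Put $G'=(L,1,\dots,1)$ and $\nu=\lambda G'$. If $r\in Q$ and $\lambda\cdot r=1$, then
$$\nu\cdot r=1+(L-1)\lambda^1r^1 .$$
Since $k\ge2$, this takes every value in $(1,L)$. We can therefore choose $q,F^*\in Q$ with
$$\lambda\cdot q=\lambda\cdot F^*=1,\qquad \nu\cdot F^*\ge K\,\nu\cdot q .$$

Apply Lemma 2 with $z=(q,e)$, $z'=(KqG',G')$ and $z^*=(F^*,e)$. The weights at the two points are $\mu=\lambda$ and $\nu$, and (6) holds with $p=Kq$ and $G^*=e$. So both points are feasible. They are compatible, and every $c\cdot Z$ is invex in both variables, which gives the hypotheses of [1].

By (3), $G^i\equiv1$ for $i\ge2$, while $G^1$ is an average of values of $1+(L-1)r_2(1-r_1)$ on $[-\varepsilon,1+\varepsilon]^2$. As $\varepsilon\to0$, the range of this function shrinks to $[1,L]$. Since $\log L<\Delta$, we have $\Delta(G)\le\Delta$ for small $\varepsilon$. $\square$

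Two natural invariance requirements single out one family of admissible rules. A change of units replaces $q$ by $cq$ with $c\in Q$. Interchanging numerators and denominators replaces the rule $w(q)$ by $w(1/q)/q$, because
$$w^i(F^i-q^iG^i)=-q^iw^i\,\big(G^i-F^i/q^i\big).\tag{16}$$

**Corollary 1.** *Let $w$ be admissible. Suppose that for each $c\in Q$ there is $\lambda_c\in Q$ with $w(cq)\propto\lambda_cw(q)$ for all $q$. Then*
$$w(q)\propto\big(\lambda^1(q^1)^{-\theta_1},\dots,\lambda^k(q^k)^{-\theta_k}\big)$$
*for some $\lambda\in Q$ and $\theta_i\in[0,1]$. If also $w(1/q)/q\propto\lambda'w(q)$ for some $\lambda'\in Q$ and all $q$, then every $\theta_i$ equals $1/2$.*

**Proof.** For $i\ne j$ let $U(s)=\log(w^i/w^j)(\exp s)$. By Definition 3, $U$ is Lipschitz and depends only on $s^i$ and $s^j$. By hypothesis, $U(s+r)-U(s)$ does not depend on $s$. Thus $U-U(0)$ is additive and continuous, hence linear, and
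$$U(s)=U(0)-\theta_is^i+\theta_js^j .$$
Definition 3 gives $\theta_i,\theta_j\in[0,1]$. For $k\ge3$, the number $\theta_i$ is the exponent of $\varphi_i$, so it does not depend on $j$. This proves the first assertion.

The second hypothesis says that $U(-s)-s^i+s^j-U(s)$ is constant. This gives $2\theta_i=2\theta_j=1$. $\square$

**Remark 3.** The resulting rule $w(q)=\lambda/\sqrt q$ gives a self-dual pair for reciprocal data. Let $n=m$ and $g^i(t,x,\dot x,y,\dot y)=f^i(t,y,\dot y,x,\dot x)$. Then $E_xF^i(u,v)=E_yG^i(v,u)$ and $E_xG^i(u,v)=E_yF^i(v,u)$. Also $p\,w(p)=w(1/p)$. By (16), $(u,v)$ is feasible for $(\mathrm D_w)$ with value $p$ exactly when $(v,u)$ is feasible for $(\mathrm P_w)$ with value $1/p$.

**Remark 4.** Common solutions of the known pair carry over to the new ones. Let the data be invex, and let $(\bar x,\bar y)$ be feasible for both (FP′) and (FD′), with weight $\bar\lambda$ and value $\bar q$. For any admissible $w$, the map $\bar w(q)=\bar\lambda\,w(q)/w(\bar q)$ is admissible, and $(\bar x,\bar y)$ is feasible for both $(\mathrm P_{\bar w})$ and $(\mathrm D_{\bar w})$. By Theorem 3, no feasible point compatible with it dominates it in either problem.

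**Remark 5.** The non-constant rules owe their existence to the sign of the numerators. Suppose the numerators may be negative away from the two points compared. If $\mu$ and $\nu$ are not proportional, then (6) has a solution $F^*\in R^k$ for any $p,q,G^*$. The construction of Lemma 2 still applies, with $\varepsilon$ chosen for the denominators only. Weak duality then forces $w_0(q)\propto w_0(p)$ whenever $q\prec p$. Any two points of $Q$ have a common strict upper bound, so $w_0$ is constant up to scale.

## 4. Static multiobjective symmetric dual programs

Without the time variable, $x\in R^n$ and $y\in R^m$ are vectors, $Z=(f,g)$, and the Euler expressions become gradients. For weight rules the pair takes the following form.

**Primal $(\mathrm{SP}_w)$**
$$\begin{aligned}
&\text{Minimize}&& q=f(x,y)/g(x,y)\\
&\text{subject to}&& \sum_iw^i(f,g)\,(f^i_y-q^ig^i_y)\le0,\qquad y\cdot\sum_iw^i(f,g)\,(f^i_y-q^ig^i_y)\ge0 .
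\end{aligned}$$

**Dual $(\mathrm{SD}_{w'})$**
$$\begin{aligned}
&\text{Maximize}&& p=f(u,v)/g(u,v)\\
&\text{subject to}&& \sum_iw'^{\,i}(f,g)\,(f^i_x-p^ig^i_x)\ge0,\qquad u\cdot\sum_iw'^{\,i}(f,g)\,(f^i_x-p^ig^i_x)\le0 .
\end{aligned}$$

The classification does not depend on the generality of invexity. By the *convex setting* we mean the following: all variables are required to be non-negative, the $C^2$ functions $f^i,g^i$ are positive on the non-negative orthant, and $f^i$ and $-g^i$ are convex in $x$ and concave in $y$ there. With the kernels $x-u$ and $v-y$, all points are then compatible.

**Theorem 5.** *Theorems 1–4 hold for static programs. For weight rules, Theorems 1–3 also hold when invex data are replaced by the convex setting.*

**Proof.** In Lemma 2 take $(f,g)=\Gamma(\sigma(x^1),\sigma(y^1))$ and $\omega=\chi=1$, and omit the integrals. The other proofs are unchanged.

In the convex setting only the test problems need to be replaced. Let $z^\circ=\min(z,z')$, and choose $N>0$ with $Nz^*\ge z+z'$. Put
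$$(f,g)=z^\circ+x^1(z-z^\circ)+y^1(z'-z^\circ)+x^1y^1(Nz^*-z-z'+z^\circ).$$
These functions are affine in each variable and positive on the orthant. They take the value $z$ at $(e_1,0)$ and $z'$ at $(0,e_1)$, and (2) holds with $Nz^*$ in place of $z^*$. Weight rules satisfy $\ell(z)\cdot z=0$, so this replacement does not alter (4). $\square$

**Example 1.** Let $k=2$, $n=m=1$, $\lambda=(1,1)$ and
$$f^1=1+y+2xy,\qquad f^2=1+7y+8xy,\qquad g^1=1+15xy,\qquad g^2=1+3y .$$
These data belong to the convex setting. Use the rule $\lambda G$, as in the static pair (SFP), (SFD) of [1]. At $(x,y)=(1,0)$,
$$\sum_i(g^if^i_y-f^ig^i_y)=(3-15)+(15-3)=0 .$$
At $(u,v)=(0,1)$,
$$\sum_i(g^if^i_x-f^ig^i_x)=(2-30)+(32-0)=4 .$$
Both points are feasible. The primal value is $(1,1)$ and the dual value is $(2,2)$, so weak duality fails.

**Example 2.** One non-constant rule can certify a whole efficient set on which each constant rule certifies a single point. In the convex setting with $k=2$ and $n=m=1$, let
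$$f^1=\exp x,\qquad f^2=\exp(-x),\qquad g^1=g^2=1+(y-1)^2 .$$
For every weight rule the primal feasible set is $\{(x,1):x\ge0\}$, and all its points are efficient.

For a constant weight $\lambda$, dual feasibility of $(u,1)$ requires $\lambda^1\exp u-\lambda^2\exp(-u)\ge0$, with equality if $u>0$. Exactly one $u\ge0$ satisfies this. For the admissible rule $w(q)=1/q$, the dual expression vanishes identically. Every primal efficient point is then feasible for this one dual problem, and is efficient for it by Theorem 5.

## 5. Conclusion

We have determined all coefficient rules, depending on the current numerators and denominators, that guarantee weak duality at compatible points for positive invex data. Weak duality alone forces the parametric form, the positivity of the weights, their independence of the denominators up to scale, and the agreement of the primal and dual rules. With three or more ratios it also forces separability. An infinite-dimensional family of rules remains, including $\lambda/\sqrt q$, which treats a ratio and its reciprocal alike. The pair (FP), (FD) lies outside this family. Over invex data with $\Delta(G)\le\Delta$, where $\Delta>0$, the supremum of its violation factor is exactly $\exp\Delta$.

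For $k\ge3$ the best constant $C$ in Theorem 2 lies between $1$ and $11$, and we have not determined it. Rules that also depend on derivatives of the data are not covered by these results.
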